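# Localized Structural Maxent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the learning guarantee of Structural Maxent models (Cortes et al., 2015) by means of a new Maxent principle. It tightens the moment constraints below the level of the sampling noise, and it adds linear constraints that keep the model from being much more concentrated than the sample. We prove a duality theorem and an oracle inequality with leading constant one, valid for an arbitrary data distribution. For features of VC-dimension $d$, weights of $L_1$-norm $B$ and $m$ sample points, the excess log-loss drops from order $B\sqrt{d/m}$ to order $B^{2d/(2d+1)}(d/m)^{(d+1)/(2d+1)}$. We show that this is the minimax rate, with absolute constants in both directions, whenever it lies between $d/m$ and an inverse polylogarithm of $m$. For decision trees of any fixed size, the rate is $(B/m)^{2/3}$ up to logarithmic factors. The models adapt to the norm carried by each feature family. No estimator restricted to Gibbs distributions over the original features can match these guarantees.

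## 1. Introduction

A Maxent model is the distribution of least relative entropy to a prior among those that approximately reproduce the sample averages of a set of features (Jaynes, 1957). Dudík et al. (2007) showed how the tolerances in these constraints govern the log-loss $\mathcal L_{\mathcal D}$ of the model. Cortes et al. (2015) drew the features from families $H_1,\dots,H_p$ of unequal complexity and gave each family its own tolerance. For features bounded by one, their Theorem 2 states that, with probability at least $1-\delta$, the resulting Structural Maxent model has log-loss at most

$$
\inf_{w}\ \mathcal L_{\mathcal D}(\mathsf p_w)+2\sum_{k=1}^p\|w_k\|_1\Big[2\mathfrak R_m(H_k)+\sqrt{\tfrac{\log(2p/\delta)}{2m}}\Big].\tag{1}
$$

Here $\mathsf p_w$ is the Gibbs distribution with weights $w$, and $\mathfrak R_m$ is the Rademacher complexity. For a family of VC-dimension $d$ and $\|w\|_1\le B$, the remainder is of order $B\sqrt{d/m}$.

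Earlier work suggests that a faster rate is possible. Entropy bounds for convex hulls (Ball & Pajor, 1990; van der Vaart & Wellner, 1996) give the rate $m^{-(d+1)/(2d+1)}$ for regularized boosting (Blanchard et al., 2003). The rate $m^{-2/3}$ is known for well-specified log-densities of bounded variation (Bassett & Sharpnack, 2019) and, up to logarithms, for least squares over sums of trees (Ki & Guntuboyina, 2026). The obstacle for Maxent is that the curvature of the loss is a variance under the model, whereas the noise is a variance under the data distribution. The first can be smaller than the second by a factor exponential in $B$. Such a mismatch is known to harm estimators that stay inside the model (Grünwald & Kotłowski, 2010; Hazan et al., 2014).

Estimators that leave the model have been developed for parametric families (Foster et al., 2018; Mourtada & Gaïffas, 2022) and for finite dictionaries of densities (see Compton et al., 2026). The closest general result we know is the analysis by Vijaykumar (2021) of the star algorithm of Audibert (2007). Combined with the entropy bounds above, it leads to the faster power of $m$. However, its curvature term is divided by the range of the loss, so the bound remains linear in $B\ge1$. It also requires a fixed radius $B$ and a non-convex optimization.

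This paper introduces *Localized Structural Maxent models*, which are defined by convex problems and achieve the remainder

$$
\rho(B,d)=B^{\frac{2d}{2d+1}}\Big(\frac dm\Big)^{\frac{d+1}{2d+1}}=B\sqrt{\frac dm}\cdot\Big(B\sqrt{\frac md}\Big)^{-\frac1{2d+1}}.\tag{2}
$$

Over the range stated in the abstract, this is optimal jointly in $B$, $d$ and $m$. For threshold features, our guarantee is informative up to $B=m/\operatorname{polylog}m$. The limit is $B=m^{1/2}$ for (1) and $B=m^{2/3}$ for the bound obtained from the star algorithm.

We first state the new principle (Section 2.1) and derive its dual (Section 2.2). We then prove a generalization bound that contains (1), up to absolute constants and an additive $O(\log(1/\delta)/m)$ term (Section 2.3). The same analysis gives fast rates for the original algorithm, run with smaller penalties, when its approximation error is small. Section 3 computes the bound for VC families and for trees, and Section 4 gives the lower bounds.

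## 2. Localized Structural Maxent models

Let $\mathcal X$ be a finite set and $\mathsf p_0$ a positive distribution on it. Let $H_1,\dots,H_p$ be finite families of functions from $\mathcal X$ to $[-1,1]$. Finiteness only serves to ensure that optima exist: our main bounds involve neither $|\mathcal X|$ nor the number of features.

The vector $\Phi=(\Phi_1,\dots,\Phi_p)$ lists the features by family, and $\mathsf p_w\propto\mathsf p_0e^{w\cdot\Phi}$. The sample $S=(x_1,\dots,x_m)$, $m\ge3$, is drawn i.i.d. from an arbitrary distribution $\mathcal D$. We also write $S$ for its empirical distribution. We set

$$
\mathcal L_{\mathcal D}(\mathsf p)=\mathrm E_{\mathcal D}[-\log\mathsf p],\qquad \mathfrak R_m(F)=\mathrm E\sup_{f\in F}\Big|\frac1m\sum_{i=1}^m\sigma_if(x_i)\Big|,
$$

where the $\sigma_i$ are independent uniform signs. The letters $C$ and $c$ denote positive absolute constants whose values may change.

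We measure spread with the Huber function, $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. It is even, convex and 1-Lipschitz, with $|t|-1/2\le\psi(t)\le|t|$. It also satisfies

$$
\psi(s-t)\le2\psi(s)+2\psi(t),\qquad\psi(t)\le2(e^{-t}-1+t),\qquad t^2\le2b\,\psi(t)\ \text{ if }b\ge\max(1,|t|).\tag{3}
$$

The first inequality follows from convexity and $\psi(2t)\le4\psi(t)$, the second from comparing derivatives, and the third from the definition.

### 2.1. Principle

A *scale* is a pair $(\beta,r)$ with $\beta\in(0,\infty)^p$ and $r>0$. Write $\|u\|_\beta=\sum_k\beta_k\|u_k\|_1$. For a distribution $\mathsf q$, define

$$
\mathcal F(\beta,r)=\{u\cdot\Phi+a:\ \|u\|_\beta\le r,\ a\in\mathbb R\},\qquad\mathcal F_{\mathsf q}(\beta,r)=\{f\in\mathcal F(\beta,r):\ \mathrm E_{\mathsf q}\psi(f)\le r\}.
$$

A *chain* is a list of scales $(\beta^j,r_j)$, $j\in[1,J]$, with $\beta^1\ge\dots\ge\beta^J$ coordinatewise. Given a chain, let $\mathcal Q$ be the set of distributions $\mathsf q$ that satisfy the *spread constraints*

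$$
\mathrm E_{\mathsf q}\psi(f)\ge r_j/8\quad\text{for all }j\text{ and all }f\in\mathcal F(\beta^j,r_j)\text{ with }\mathrm E_S\psi(f)\ge r_j/2.\tag{4}
$$

In words, a combination of features that varies appreciably over the sample must also vary under the model. The constraints are linear in $\mathsf q$, so $\mathcal Q$ is compact and convex. It contains $S$. For each $j$, consider the convex problem

$$
V_j=\min_{\mathsf q\in\mathcal Q}\ D(\mathsf q\,\|\,\mathsf p_0)\qquad\text{s.t.}\quad\|\mathrm E_{\mathsf q}\Phi_k-\mathrm E_S\Phi_k\|_\infty\le\beta^j_k\quad\text{for all }k,\tag{5}
$$

where $D$ is the relative entropy. The problem is feasible and, by strict convexity, has a unique solution. The *Localized Structural Maxent model* $\widehat{\mathsf p}$ is the solution for an index $j$ that maximizes $V_j-r_j$.

The tolerances behind (1) are large enough for $\mathcal D$ to satisfy the moment constraints. Ours will usually be much smaller. We will only need $\mathcal D$ to satisfy (4), with room to spare.

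### 2.2. Dual problem

Let $G(w)=\mathrm E_S\log(\mathsf p_w/\mathsf p_0)$ and $\kappa(w)=\min_{\mathsf q\in\mathcal Q}D(\mathsf q\|\mathsf p_w)$, and let $\mathsf q_w$ be the minimizer. Define

$$
\operatorname{pen}(w)=\min_j\ \{\|w\|_{\beta^j}+r_j\}.
$$

Clearly $\operatorname{pen}(tw)\le\operatorname{pen}(w)$ for $|t|\le1$. Using the larger of the two minimizing indices shows that $\operatorname{pen}(w+w')\le\operatorname{pen}(w)+\operatorname{pen}(w')$. We will also use the identity

$$
G(w)+D(\mathsf q\|\mathsf p_w)=D(\mathsf q\|\mathsf p_0)+w\cdot(\mathrm E_S\Phi-\mathrm E_{\mathsf q}\Phi),\tag{6}
$$

whose right-hand side is affine in $w$.

**Theorem 1.** *For each $j$, $V_j=\max_w\{G(w)+\kappa(w)-\|w\|_{\beta^j}\}$, and the solution of (5) is $\mathsf q_w$ for any maximizer $w$. Consequently, $\widehat{\mathsf p}=\mathsf q_{\widehat w}$ for a maximizer $\widehat w$ of $G+\kappa-\operatorname{pen}$.*

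The proof is in Appendix A. Removing $\kappa$ gives back the dual problem of Cortes et al. (2015). We denote by $\widetilde w$ a maximizer of $G-\operatorname{pen}$. It is obtained from $J$ runs of their algorithm, one for each $\beta^j$. Problem (5), in contrast, has infinitely many constraints, and we do not claim a polynomial-time algorithm for it.

### 2.3. Generalization bound

Fix $\delta\in(0,1/2]$, a number $\ell\ge\log(2J/\delta)$, and $A=10^5$. A scale is *admissible* if

$$
\frac{A\ell}m\le r\le1,\qquad\min_k\beta_k\ge\frac{A\ell}m,\qquad\mathfrak R_m\big(\mathcal F_{\mathcal D}(\beta,r)\big)\le\frac rA.\tag{7}
$$

The last condition is a local Rademacher condition in the sense of Bartlett et al. (2005), with $\psi$ in place of the square.

**Theorem 2.** *Suppose that every scale of the chain is admissible. Then, with probability at least $1-\delta$,*

$$
\mathcal L_{\mathcal D}(\widehat{\mathsf p})\le\inf_w\Big\{\mathcal L_{\mathcal D}(\mathsf p_w)+2\min_j\Big[\sum_{k=1}^p\beta_k^j\|w_k\|_1+r_j\Big]\Big\}.\tag{8}
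$$

*On the same event, the solution without spread constraints satisfies*

$$
D(\mathcal D\|\mathsf p_{\widetilde w})\le3\inf_w\{D(\mathcal D\|\mathsf p_w)+\operatorname{pen}(w)\}.\tag{9}
$$

The probabilistic part of the argument is the following lemma, proved in Appendix B.

**Lemma 3.** *Under the same assumption, with probability at least $1-\delta$:*

*(i) every distribution $\mathsf q$ with $\mathsf q\ge\mathcal D/2$ pointwise belongs to $\mathcal Q$;*

*(ii) for every $\mathsf q\in\mathcal Q$ and every $f=u\cdot\Phi+a$,*

$$
|\mathrm E_Sf-\mathrm E_{\mathcal D}f|\le\tfrac18\mathrm E_{\mathsf q}\psi(f)+\tfrac1{64}\operatorname{pen}(u).
$$

*Proof of Theorem 2.* We work on the event of Lemma 3. For any $\mathsf q$ and $w$, put $t=\log(\mathsf q/\mathsf p_w)$ on the support of $\mathsf q$. Since $\mathrm E_{\mathsf q}e^{-t}\le1$, (3) gives

$$
\mathrm E_{\mathsf q}\psi(t)\le2\,\mathrm E_{\mathsf q}[e^{-t}-1+t]\le2D(\mathsf q\|\mathsf p_w).
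$$

Hence $\mathrm E_{\mathsf q}\psi(\log(\mathsf p_v/\mathsf p_w))\le4D(\mathsf q\|\mathsf p_v)+4D(\mathsf q\|\mathsf p_w)$. By (ii), for all $v,w$ and all $\mathsf q\in\mathcal Q$,

$$
(\mathrm E_S-\mathrm E_{\mathcal D})\log\frac{\mathsf p_v}{\mathsf p_w}\le\frac{D(\mathsf q\|\mathsf p_v)+D(\mathsf q\|\mathsf p_w)}2+\frac{\operatorname{pen}(v)+\operatorname{pen}(w)}{64}.\tag{10}
$$

Next we show that projecting onto $\mathcal Q$ lowers the true loss. The Pythagorean inequality for projections onto convex sets (Csiszár, 1975) gives $D(\mathsf q\|\mathsf p_{\widehat w})\ge D(\mathsf q\|\widehat{\mathsf p})+\kappa(\widehat w)$ for all $\mathsf q\in\mathcal Q$. By (i), we may take $\mathsf q=(\mathcal D+\mathsf p_{\widehat w})/2$. Thus $\widehat{\mathsf p}$ is positive and $\mathrm E_{\mathsf q}\log(\widehat{\mathsf p}/\mathsf p_{\widehat w})\ge\kappa(\widehat w)$. The expectation of the same function under $\mathsf p_{\widehat w}$ is nonpositive, so

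$$
\mathcal L_{\mathcal D}(\widehat{\mathsf p})\le\mathcal L_{\mathcal D}(\mathsf p_{\widehat w})-2\kappa(\widehat w).\tag{11}
$$

Now fix $w$, let $\bar w=(\widehat w+w)/2$, and set

$$
U=G(\widehat w)+2\kappa(\widehat w)-G(w),\qquad Y=D(\mathsf q_{\bar w}\|\mathsf p_{\widehat w})+D(\mathsf q_{\bar w}\|\mathsf p_w).
$$

By (6), $G(\bar w)+\kappa(\bar w)=(G(\widehat w)+G(w)+Y)/2$. Comparing the dual objective at $\widehat w$ and at $\bar w$ therefore gives

$$
U\ge Y+2\operatorname{pen}(\widehat w)-2\operatorname{pen}(\bar w)\ge Y-2\operatorname{pen}(w).
$$

Comparing it at $\widehat w$ and at $w$, and using $\kappa\ge0$, gives $U\ge\operatorname{pen}(\widehat w)-\operatorname{pen}(w)$. The average of the two bounds is

$$
U\ge\tfrac12Y+\tfrac12\operatorname{pen}(\widehat w)-\tfrac32\operatorname{pen}(w).
$$

Combining this with (11), and with (10) for $\mathsf q=\mathsf q_{\bar w}$, we obtain

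$$
\mathcal L_{\mathcal D}(\widehat{\mathsf p})-\mathcal L_{\mathcal D}(\mathsf p_w)\le-U+(\mathrm E_S-\mathrm E_{\mathcal D})\log\frac{\mathsf p_{\widehat w}}{\mathsf p_w}\le\Big(\frac32+\frac1{64}\Big)\operatorname{pen}(w).
$$

This proves (8). For (9), the optimality of $\widetilde w$ gives

$$
D(\mathcal D\|\mathsf p_{\widetilde w})-D(\mathcal D\|\mathsf p_w)\le\operatorname{pen}(w)-\operatorname{pen}(\widetilde w)+(\mathrm E_S-\mathrm E_{\mathcal D})\log\frac{\mathsf p_{\widetilde w}}{\mathsf p_w}.
$$

Apply (10) with $\mathsf q=\mathcal D$, which lies in $\mathcal Q$ by (i), and rearrange. ∎

Two simple choices of scale are verified in Appendix C.1.

**Proposition 4.** *For a sufficiently large absolute constant $C$, each of the following scales is admissible, provided that $r\le1$:*

*(a) $r=C\ell/m$ and $\beta_k=C\big(\mathfrak R_m(H_k)+\sqrt{\log(2p)/m}+\ell/m\big)$;*

*(b) $r=\beta_k=C(N+\ell)/m$ for all $k$, where $N$ is the dimension of the span of the features.*

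Choice (a) recovers (1) for arbitrary families, up to constants and the term $r$. It also replaces the confidence term $\sqrt{\log(1/\delta)/m}$ by $\log(1/\delta)/m$. Choice (b) gives the rate $1/m$ for monomials of bounded degree in a fixed number of variables.

## 3. Rates for VC families and decision trees

We now construct scales that are admissible for every $\mathcal D$. The tolerance of a family is normally set at the typical size of its noise. We set it at a size below which the noise falls only with exponentially small probability.

Let $g_1,g_2,\dots$ be independent standard Gaussian variables. A *profile* of $H_k$ is a nonincreasing function $\gamma_k$ on $[1,\infty)$ such that $\sqrt n\,\gamma_k(n)$ is nondecreasing and at least one, and

$$
\Pr\Big[\max_{h\in H_k}\Big|\sum_{i=1}^sg_ih(z_i)\Big|\le\gamma_k(n)\sqrt s\Big]\ge e^{-n/(2k^2)}\tag{12}
$$

for all $n\ge1$, $s\le m$ and $z_1,\dots,z_s\in\mathcal X$. The minimum of two profiles is again a profile.

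**Proposition 5.** *There is an absolute constant $K\ge A$ such that, for any profiles $\gamma_k$ and any $n$ with $\ell\le n\le m/(K\log^8m)$, the scale*

$$
r=\frac{Kn}m,\qquad\beta_k=\frac{K\gamma_k(n)}{\sqrt m}+\frac{A\ell}m\tag{13}
$$

*is admissible for every $\mathcal D$.*

**Lemma 6.** *(a) If $H_k$ is $[0,1]$-valued with pseudo-dimension at most $d_k\ge1$, then $C\sqrt{d_k}\,(k^2/n)^{1/(2d_k)}$ is a profile.*

*(b) If $H_k$ consists of $\{0,1\}$-valued binary decision trees with $k$ internal nodes, each thresholding one of $d_0$ raw variables, then $(Cd_0\log^3m)^{k/2}/\sqrt n$ is a profile.*

Both results are proved in Appendix C. For binary features, the pseudo-dimension is the VC-dimension.

**Theorem 7.** *Let each $H_k$ be $[0,1]$-valued with pseudo-dimension at most $d_k\ge1$, and put $\rho_k(B)=\rho(k^{1/d_k}B,d_k)$. If $H_k$ is a family of trees as in Lemma 6(b), $\rho_k(B)$ may be replaced by its minimum with*

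$$
(Cd_0)^{k/3}(\log m)^k\,(B/m)^{2/3}.
$$

*Let $\ell=\log(2\log_2(2m)/\delta)$. There is a chain, not depending on $\mathcal D$, such that with probability at least $1-\delta$,*

$$
\mathcal L_{\mathcal D}(\widehat{\mathsf p})\le\mathcal L_{\mathcal D}(\mathsf p_w)+C\sum_{k=1}^p\rho_k(\|w_k\|_1)+C(1+\|w\|_1)\frac\ell m\tag{14}
$$

*simultaneously for all $w$ with $\sum_k\rho_k(\|w_k\|_1)+\ell/m\le c/\log^8m$.*

*Proof.* Take the profiles of Lemma 6, using the minimum when both apply. Use the scales (13) for $n=\ell,2\ell,4\ell,\dots$ up to $m/(K\log^8m)$. They form a chain of length at most $\log_2(2m)$. Let $c=1/(2K)$; if the list is empty, the statement is vacuous.

Substitution in either profile shows that

$$
B\gamma_k(n)/\sqrt m\le C\rho_k(B)\qquad\text{whenever }n\ge m\rho_k(B).\tag{15}
$$

For the first profile, this uses the identity $B\sqrt{d/m}\,(m\rho/d)^{-1/(2d)}=\rho$, where $\rho=\rho(B,d)$. Given $w$, let $n_0=\ell+m\sum_k\rho_k(\|w_k\|_1)$. The list contains some $n\in[n_0,2n_0]$. Evaluate (8) at that scale and apply (15). ∎

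The remainder in (14) is concave in the weight given to each family, and the model does not need to know these weights. The factor $k^{1/d_k}$ is the price of the union; it is bounded as soon as $d_k\ge\log k$. For $w$ outside the stated range, (8) still holds with the same chain.

The proof bounds $\operatorname{pen}(w)$, so it also applies to (9). The original algorithm with the penalties (13) therefore attains the same rates in relative entropy whenever $D(\mathcal D\|\mathsf p_w)$ is at most of the order of the remainder.

## 4. Lower bounds

The first result shows that (2) cannot be improved by any estimator.

**Theorem 8.** *Let $d\ge1$ be an integer and suppose that $d/m\le\rho(B,d)\le1$. There are a finite set $\mathcal X$, with $\mathsf p_0$ uniform, and a binary family of VC-dimension at most $d$ with the following property. For every estimator $\mathsf p_S$ there is a distribution $\mathcal D$ such that, with probability at least $1/2$,*

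$$
\mathcal L_{\mathcal D}(\mathsf p_S)\ge\min_{\|w\|_1\le B}\mathcal L_{\mathcal D}(\mathsf p_w)+c\,\rho(B,d).
$$

*For $d=1$, the family can be taken to be the thresholds on a single variable.*

For the matching upper bound, write $\rho=\rho(B,d)$ and suppose that $d/m\le\rho\le c/\log^8m$. Take $p=J=1$, $\delta=1/4$, $\ell=\log8$, and $n=\ell m\rho$ in (13). In this range,

$$
\frac Bm=\frac\rho d\Big(\frac{m\rho}d\Big)^{1/(2d)}\sqrt{\frac dm}\le\rho.
$$

Thus (8) and (15) bound the excess loss by $C\rho$ with probability at least $3/4$. **Throughout this range, the minimax excess log-loss for the worst family of VC-dimension $d$ is $\rho(B,d)$, up to absolute constants.** Since thresholds are trees, the exponent $2/3$ in Theorem 7 is optimal as well.

The second result shows that retuning the penalties of the original algorithm cannot give (8). The example is in the spirit of Hazan et al. (2014).

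**Proposition 9.** *Let $B\ge8+\log m$. There is a problem with three points and one feature such that, for every estimator of the form $\mathsf p_{w(S)}$, some $\mathcal D$ gives*

$$
\mathcal L_{\mathcal D}(\mathsf p_{w(S)})\ge\min_{|w|\le B}\mathcal L_{\mathcal D}(\mathsf p_w)+\frac B{16\sqrt m}
$$

*with probability at least $1/3$.*

On the same problem, Theorem 2 and Proposition 4(b) give the remainder $CB\log(2/\delta)/m$. Both lower bounds are proved in Appendix D.

## 5. Conclusion

Spread constraints allow the moment constraints of Structural Maxent to be tightened below the sampling noise. The resulting models keep an exact oracle inequality for arbitrary distributions, and its remainder is minimax optimal for VC families. Two questions remain open: whether (8) can be attained in time polynomial in $|\mathcal X|$ and the number of features by solving a relaxation of (5), and whether the restriction to remainders below $c/\log^8m$ can be removed.

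## A. Duality

*Proof of Theorem 1.* Let $\Lambda(\mathsf q,w)$ be the right-hand side of (6) minus $\|w\|_{\beta^j}$. It is continuous, convex in $\mathsf q$ and concave in $w$. Its supremum over $w$ is $D(\mathsf q\|\mathsf p_0)$ if $\mathsf q$ meets the moment constraints of (5), and $+\infty$ otherwise. By (6), its minimum over $\mathsf q\in\mathcal Q$ is $G(w)+\kappa(w)-\|w\|_{\beta^j}$, attained only at $\mathsf q_w$. Since $\mathcal Q$ is compact and convex, Sion's minimax theorem shows that the primal and dual values agree.

The dual objective is continuous and at most $\Lambda(S,w)=D(S\|\mathsf p_0)-\|w\|_{\beta^j}$, so it has a maximizer. If $w$ is any maximizer and $\mathsf q^*$ solves (5), then

$$
V_j=\min_{\mathsf q\in\mathcal Q}\Lambda(\mathsf q,w)\le\Lambda(\mathsf q^*,w)\le V_j.
$$

Hence $\mathsf q^*=\mathsf q_w$. Subtracting $r_j$ and maximizing over $j$ gives the last assertion. ∎

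## B. Uniform deviations

We use two standard results. First, let $F$ be a class of functions bounded in absolute value by $b$, with variances at most $v$. Theorem 2.1 of Bartlett et al. (2005), applied to $F\cup-F$ with $\alpha=1$, shows that with probability at least $1-e^{-\ell}$,

$$
\sup_{f\in F}|\mathrm E_Sf-\mathrm E_{\mathcal D}f|\le4\mathfrak R_m(F)+\sqrt{\frac{2v\ell}m}+\frac{8b\ell}{3m}.\tag{16}
$$

Second, the expectation of this supremum is at most $2\mathfrak R_m(F)$ by symmetrization, and $\mathfrak R_m(\psi\circ F)\le2\mathfrak R_m(F)$ by contraction (Ledoux & Talagrand, 1991).

*Proof of Lemma 3.* Fix a scale of the chain. Put $F=\mathcal F_{\mathcal D}(\beta,r)$ and $b=4rm/(A\ell)\ge4$. A function in $F$ has $\|u\|_1\le b/4$, so its oscillation is at most $b/2$. It also has $\min_x|f(x)|\le r+1/2\le b/2$. Thus $|f|\le b$, and (3) gives

$$
\mathrm E_{\mathcal D}\psi(f)^2\le\mathrm E_{\mathcal D}f^2\le2br.
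$$

For both $F$ and $\psi\circ F$, the right-hand side of (16) is therefore at most $19r/A+4r/\sqrt A\le r/64$. By a union bound, with probability at least $1-\delta$, at every scale and for all $f\in F$,

$$
|(\mathrm E_S-\mathrm E_{\mathcal D})f|\le r/64,\qquad|(\mathrm E_S-\mathrm E_{\mathcal D})\psi(f)|\le r/64.\tag{17}
$$

(i) If $f\in\mathcal F(\beta,r)$ and $\mathrm E_{\mathcal D}\psi(f)<r/4$, then $f\in F$ and $\mathrm E_S\psi(f)<r/2$. So every $f$ that generates a constraint in (4) has $\mathrm E_{\mathcal D}\psi(f)\ge r/4$. Any $\mathsf q\ge\mathcal D/2$ satisfies that constraint.

(ii) Let $t$ be the least number such that $t\ge1$, $\|u\|_\beta\le tr$ and $\mathrm E_{\mathcal D}\psi(f/t)\le r$. Then $f/t\in F$, so $|(\mathrm E_S-\mathrm E_{\mathcal D})f|\le tr/64$. One of the three conditions holds with equality. If it is the third, (17) gives $\mathrm E_S\psi(f/t)\ge r/2$, and convexity together with (4) gives

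$$
\mathrm E_{\mathsf q}\psi(f)\ge t\,\mathrm E_{\mathsf q}\psi(f/t)\ge tr/8.
$$

In all three cases, $tr\le r+\|u\|_\beta+8\mathrm E_{\mathsf q}\psi(f)$. Minimizing over the scales completes the proof. ∎

## C. Bounds on local Rademacher complexities

### C.1. Proof of Proposition 4

(a) Write $f\in\mathcal F_{\mathcal D}(\beta,r)$ as $u\cdot(\Phi-\mathrm E_{\mathcal D}\Phi)+\mathrm E_{\mathcal D}f$. By Jensen's inequality, $\psi(\mathrm E_{\mathcal D}f)\le r\le1$, so $|\mathrm E_{\mathcal D}f|\le2\sqrt r$. Let

$$
Z_k=\max_{h\in H_k}\Big|\frac1m\sum_i\sigma_i(h(x_i)-\mathrm E_{\mathcal D}h)\Big|.
$$

Then $\mathfrak R_m(\mathcal F_{\mathcal D}(\beta,r))\le r\,\mathrm E\max_k(Z_k/\beta_k)+2\sqrt{r/m}$. We have $\mathrm EZ_k\le\mathfrak R_m(H_k)+m^{-1/2}$. Each $Z_k$ has bounded differences $4/m$, so McDiarmid's inequality and a union bound give $\mathrm E\max_k(Z_k-\mathrm EZ_k)_+=O(\sqrt{\log(2p)/m})$. Thus (7) holds when $C$ is large.

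(b) Here $\|u\|_1\le1$, so $|f|\le4$ and $\mathrm E_{\mathcal D}f^2\le8r$. The class lies in a space of dimension at most $N+1$. Expanding in an orthonormal basis of this space in $L_2(\mathcal D)$ and applying the Cauchy–Schwarz inequality bounds its complexity by $\sqrt{8r(N+1)/m}$. This is at most $r/A$ when $C$ is large. ∎

### C.2. Proof of Proposition 5

The link between small Gaussian probabilities and the size of convex hulls goes back to Kuelbs & Li (1993). We use three facts about a standard Gaussian vector $g$.

- For closed symmetric convex sets $U,U'$, we have $\Pr[g\in U\cap U']\ge\Pr[g\in U]\Pr[g\in U']$ (the correlation inequality of Royen, 2014).
- If $\varphi$ is 1-Lipschitz, then $\Pr[\varphi(g)\le\mathrm E\varphi(g)-t]\le e^{-t^2/2}$ for $t\ge0$.
- For any set $T$, we have $\mathrm E\sup_T|\langle\sigma,f\rangle|\le\sqrt{\pi/2}\,\mathrm E\sup_T|\langle g,f\rangle|$.

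Functions are identified with their vectors of values on the points under consideration.

**Lemma 10.** *Let $n\ge1$ and $s\le m$. Let $T$ be a set of vectors $f=(u\cdot\Phi(z_i)+a)_{i\le s}$ with $\sum_k\gamma_k(n)\|u_k\|_1\le M$ and $\|f\|_2\le R$. Then*

$$
\mathrm E\sup_{f\in T}|\langle g,f\rangle|\le2M\sqrt s+3R\sqrt n.
$$

*Proof.* Let $U$ be the set of $y\in\mathbb R^s$ such that $|\langle y,h\rangle|\le\gamma_k(n)\sqrt s$ for all $k$ and $h\in H_k$, and $|\langle y,\mathbf 1\rangle|\le\sqrt{s/n}$. The last condition has Gaussian probability at least $0.68/\sqrt n\ge e^{-n}$. By (12) and the correlation inequality, $\Pr[g\in U]\ge e^{-2n}$. Concentration of the distance to $U$ then gives $\mathrm E\operatorname{dist}(g,U)\le2\sqrt n$.

For $f\in T$, we have $|a|\le\|u\|_1+R/\sqrt s\le M\sqrt n+R/\sqrt s$. Hence $|\langle y,f\rangle|\le2M\sqrt s+R$ for every $y\in U$. It follows that

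$$
|\langle g,f\rangle|\le2M\sqrt s+R+R\operatorname{dist}(g,U),
$$

and taking expectations proves the lemma. ∎

We also need a covering bound. A set $T\subset\mathbb R^m$ *$t$-shatters* a set $I$ of coordinates if there are levels $(\lambda_i)_{i\in I}$ such that, for every sign vector $\epsilon$, some $f\in T$ has $\epsilon_i(f_i-\lambda_i)\ge t$ on $I$. Let $\operatorname{fat}_t(T)$ be the largest size of such a set. If $T\subset[-R,R]^m$ and $0<t\le R$, then $T$ contains a $t$-net for the supremum norm whose log-cardinality is at most

$$
C(1+\operatorname{fat}_{t/8}(T))\log^2(2mR/t)\tag{18}
$$

(Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8).

*Proof of Proposition 5.* The first two conditions in (7) are immediate. Fix the sample and put $M=n/\sqrt m$. Let $T\subset\mathbb R^m$ be the set of vectors $f=u\cdot\Phi+a$ with

$$
\sum_k\gamma_k(n)\|u_k\|_1\le M,\qquad\sum_i\psi(f_i)\le Kn.
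$$

This set is compact, convex and symmetric, and it contains the restriction of $\mathcal F_S(\beta,r)$ to the sample. We claim that

$$
\mathrm E_\sigma\sup_{f\in T}|\langle\sigma,f\rangle|\le C\sqrt K\,n,\tag{19}
$$

where, throughout this proof, $C$ does not depend on $K$.

Put $b=M\sqrt n$. The assumption on $n$ gives $M^2\le b\le n/\log^4m$. On $T$ we have $\|u\|_1\le b$ and $\min_i|f_i|\le3/2$, so $\|f\|_\infty\le2b+3/2$. If $b\le1$, then $\|f\|_2^2\le8Kn$ by (3), and Lemma 10 gives (19). Assume from now on that $b>1$, so that $T\subset[-4b,4b]^m$.

*Step 1: shattered sets are small.* Suppose that $T$ $t$-shatters $s\ge100$ coordinates. Taking half the difference of the vectors for $\epsilon$ and $-\epsilon$ shows that the levels may be taken to be zero. The projection of $T$ onto these coordinates then has support function at least $t\|\cdot\|_1$, so it contains the cube $[-t,t]^s$.

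Apply Lemma 10 to this cube with $n'=s/100$ in place of $n$. Since $\gamma_k(n')\le\max(1,\sqrt{n/n'})\,\gamma_k(n)$, we obtain

$$
\sqrt{2/\pi}\;ts\le2M\max(\sqrt s,10\sqrt n)+0.3\,ts.
$$

Thus $s\le\max(25M^2/t^2,\,50b/t)$. It follows that $\operatorname{fat}_t(T)\le200b/t$ for $1/8\le t\le b$.

*Step 2: chaining over large values.* Let $L=\lceil\log_2(4b)\rceil\le C\log m$. For $0\le j<L$, Step 1 and (18) give a $2^j$-net of $T$ with log-cardinality at most $Cb2^{-j}\log^2m$. Let $f^j\in T$ be a nearest net point to $f$, and set $f^L=0$. Then

$$
f=(f-f^0)+\sum_{j<L}(f^j-f^{j+1}).
$$

By (3), the difference $v$ of two elements of $T$ satisfies $\sum_i\psi(v_i)\le4Kn$. Since $\|f-f^0\|_\infty\le1$, we get $\|f-f^0\|_2^2\le8Kn$. By Lemma 10 with $2M$ in place of $M$, the first term contributes at most $C\sqrt K\,n$ to (19).

Similarly, $\|f^j-f^{j+1}\|_\infty\le3\cdot2^j$, so $\|f^j-f^{j+1}\|_2^2\le24\cdot2^jKn$. By Massart's finite class lemma, level $j$ contributes at most

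$$
C\sqrt{2^jKn\cdot b2^{-j}\log^2m}=C\sqrt{Knb}\,\log m.
$$

The sum over the levels is at most $C\sqrt{Knb}\log^2m\le C\sqrt K\,n$. This proves (19).

*Step 3: from the sample to $\mathcal D$.* Let $F=\mathcal F_{\mathcal D}(\beta,r)$ and $Z=\sup_F|(\mathrm E_S-\mathrm E_{\mathcal D})\psi(f)|$. Symmetrization and contraction give $\mathrm EZ\le4\mathfrak R_m(F)<\infty$. By convexity of $\psi$, we have $F\subset(1+Z/r)\,\mathcal F_S(\beta,r)$. Hence (19) yields

$$
\mathfrak R_m(F)\le\frac C{\sqrt K}\big(r+4\mathfrak R_m(F)\big).
$$

For a sufficiently large absolute constant $K$, this implies $\mathfrak R_m(F)\le r/A$. ∎

### C.3. Proof of Lemma 6

Part (a) follows the chaining method for small Gaussian probabilities (Talagrand, 1993), which is also used in discrepancy theory (Matoušek, 1995; Giannopoulos, 1997). We give the details in order to track the dependence on $d$.

(a) Let $H$ be $[0,1]$-valued with pseudo-dimension at most $d$. We show that, for every $\nu>0$,

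$$
\Pr\Big[\max_{h\in H}|\langle g,h\rangle|\le C\sqrt{ds}\,\nu^{-1/(2d)}\Big]\ge e^{-\nu}.\tag{20}
$$

Taking $\nu=n/(2k^2)$ then gives the profile.

By Haussler (1995), an $\epsilon$-separated subset of $H$ in $L_1$ of any probability measure has at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ elements. So, for each $j\ge1$, $H$ has a Euclidean $2^{-j}\sqrt s$-net of size at most $(30\cdot4^j)^d$. Use $\{0\}$ as the net for $j=0$. Link each net point to a nearest point of the previous net. Every $h\in H$ is a finite sum of links, one per level, and a link at level $j$ has length at most $2^{1-j}\sqrt s$.

For a small constant $c_1$, define $j_0\in\mathbb R$ by $(30\cdot4^{j_0})^d=c_1\nu$, and write $i=j-j_0$. Level $j$ has at most $c_1\nu4^{di}$ links. Require each such link $v$ to satisfy $|\langle g,v\rangle|\le\lambda_j\|v\|_2$, where

$$
\lambda_j=4^i\ \text{ if }i\le0,\qquad\lambda_j=2\sqrt{d(1+i)}\ \text{ if }i>0.
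$$

The negative log-probability of one requirement is at most $1+2|i|$ in the first case and $2e^{-2d(1+i)}$ in the second. By the correlation inequality, the negative log-probability that all of them hold is at most

$$
c_1\nu\Big[\sum_{i\le0}(1+2|i|)4^i+2\sum_{i>0}(4/e^2)^i\Big].
$$

The bracket is bounded uniformly in $j_0$, so this is at most $\nu$ for a suitable absolute $c_1$. When all requirements hold,

$$
|\langle g,h\rangle|\le\sqrt s\sum_j\lambda_j2^{1-j}\le C\sqrt{ds}\,2^{-j_0}\le C\sqrt{ds}\,\nu^{-1/(2d)},
$$

which proves (20).

(b) Replace each raw variable by its rank among the values it takes on $z_1,\dots,z_s$. Let $L=1+\lceil\log_2m\rceil$ be the number of dyadic levels, including the trivial one. A choice of $k$ pairs (variable, level) partitions the points into dyadic boxes, and there are at most $(d_0L)^k$ such partitions.

An interval of ranks is a disjoint union of at most $2L$ dyadic intervals. Each of the $k+1$ leaves of a tree restricts at most $k$ variables to intervals. Hence a tree is a sum of at most $(k+1)(2L)^k$ indicators of boxes.

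The boxes of one partition are disjoint, so they form a family of VC-dimension at most one. Apply (20) to each partition with $\nu=n/(2k^2(d_0L)^k)$, and intersect the events using the correlation inequality. This proves (12) with

$$
C(k+1)(2L)^k\sqrt{2k^2(d_0L)^k/n}\le(Cd_0\log^3m)^{k/2}/\sqrt n.\qquad∎
$$

## D. Lower bounds

*Proof of Theorem 8.* Write $\rho=\rho(B,d)$. Fix absolute constants $W$ large and then $c_0$ small, so that

$$
\sqrt{2/\log W}+4\sqrt{Wc_0}\le1/200.\tag{21}
$$

Let $s$ be the largest power of two not exceeding $m\rho/d=(B^2m/d)^{d/(2d+1)}$, a number that is at least one. Let $q$ be the power of two in $[Ws^{1/d},2Ws^{1/d})$. Put $\eta=c_0sd/m$, so that $c_0\rho/2\le\eta\le c_0$.

*The features.* Let $\mathcal X=\mathbb F_q^d\times\mathbb F_q$, and let $h_a(z,y)=1_{a\cdot z=y}$ for $a\in\mathbb F_q^d$. In any consistent system of $d+1$ linear equations in $a$, one equation follows from the others. The VC-dimension is therefore at most $d$.

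Under $\mathsf p_0$, the $h_a$ are pairwise independent with mean $1/q$. Below, norms and inner products are those of $L_2(\mathsf p_0)$. Split $\mathbb F_q^d$ into pairs $\{a,a'\}$, and attach to each pair the function

$$
\chi=\frac q{\sqrt{2(q-1)}}\,(h_a-h_{a'}).
$$

These functions are centered and orthonormal, and $\chi^2\le q$. At any point $(z,y)$, the average of $\chi^2$ over all pairs is at most $2$. Indeed, every $\chi$ vanishes if $z=0$, and otherwise at most $q^{d-1}$ of the $q^d/2$ functions are nonzero.

*A random distribution.* Divide the pairs into $s$ equal groups. Independently for each group $j$, draw $\xi_j$ uniformly among its $q^d/s\ge W^d$ signed functions $\pm\chi$. Let

$$
f=\sqrt{\eta/s}\,\sum_{j=1}^s\xi_j=w\cdot\Phi.
$$

Then $\|f\|^2=\eta$ and $\|w\|_1^2\le4q\eta s\le8Wc_0B^2\le B^2/4$.

For fixed $x$, $f(x)$ is a sum of independent symmetric variables with total variance at most $2\eta$. The square of each is at most $q\eta/s\le2Wc_0\le1$. Consequently,

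$$
\mathrm Ef(x)^4\le12\eta^2+4Wc_0\eta\le16Wc_0\eta,\qquad\mathrm Ee^{f(x)/20}\le e^{\eta/200}.\tag{22}
$$

Let $\phi$ be obtained by clipping $f$ to $[-1/2,1/2]$ and then subtracting its $\mathsf p_0$-mean. Set $\mathcal D=(1+\phi)\mathsf p_0$. We have $\|\phi\|^2\le\eta$. Since $(|t|-1/2)_+\le t^2$, (22) gives $\mathrm E\|f-\phi\|\le4\sqrt{Wc_0\eta}$.

*The estimator.* Let $\zeta=\sqrt{\mathsf p_S/\mathsf p_0}-1$ and $v=\zeta/\|\zeta\|$, with $v=0$ if $\zeta=0$. Since $2\mathrm E_{\mathsf p_0}\zeta=-\|\zeta\|^2$,

$$
\mathrm E_{\mathcal D}\log\frac{\mathsf p_S}{\mathsf p_0}\le2\mathrm E_{\mathcal D}\zeta=2\langle\phi,\zeta\rangle-\|\zeta\|^2\le\langle\phi,v\rangle^2.\tag{23}
$$

Because the $\xi_j$ are independent, their mutual informations with the sample satisfy

$$
\sum_jI(\xi_j;S)\le I(\xi_1,\dots,\xi_s;S)\le m\,\mathrm E\,D(\mathcal D\|\mathsf p_0)\le m\eta=c_0sd.
$$

Let $\pi_j$ be the largest posterior probability of a value of $\xi_j$ given $S$. Fano's inequality gives

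$$
\sum_j\mathrm E\pi_j\le\frac{c_0sd+s\log2}{d\log W}\le\frac s{\log W}.
$$

By the Cauchy–Schwarz and Bessel inequalities,

$$
\mathrm E\big[|\langle f,v\rangle|\,\big|\,S\big]\le\sqrt{\frac\eta s}\sum_j\sum_{\chi\in\text{group }j}\Pr[\xi_j=\pm\chi\mid S]\,|\langle\chi,v\rangle|\le\Big(\frac{2\eta}s\sum_j\pi_j\Big)^{1/2}.
$$

Hence $\mathrm E|\langle f,v\rangle|\le\sqrt{2\eta/\log W}$. By (21) and Markov's inequality, with probability at least $9/10$,

$$
\|f-\phi\|+|\langle f,v\rangle|\le\sqrt\eta/20.
$$

On this event, (23) is at most $\eta/400$, and $\langle\phi,f\rangle\ge19\eta/20$.

*The comparator.* The variable $\log\mathrm E_{\mathsf p_0}e^{f/20}$ is nonnegative by Jensen's inequality, and its mean is at most $\eta/200$ by (22). It is therefore at most $\eta/50$ with probability at least $3/4$. On the intersection of the two events,

$$
\mathrm E_{\mathcal D}\log\frac{\mathsf p_{w/20}}{\mathsf p_0}=\frac{\langle\phi,f\rangle}{20}-\log\mathrm E_{\mathsf p_0}e^{f/20}\ge\frac{11\eta}{400}.
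$$

The excess loss of $\mathsf p_S$ is thus at least $\eta/40\ge c_0\rho/80$ with probability greater than $1/2$. The same must hold for some fixed value of $(\xi_1,\dots,\xi_s)$.

Finally, let $d=1$. The supports of the $h_a$ are disjoint once their common point $(0,0)$ is removed, and removing it does not change any $\chi$. Order $\mathcal X$ so that these sets are intervals. Each interval is a difference of two thresholds, so $f$ is a combination of thresholds with $L_1$-norm at most $2\|w\|_1\le B$. ∎

*Proof of Proposition 9.* Let $\mathcal X=\{-1,0,1\}$, $\Phi(x)=x$ and $\mathsf p_0\propto(e^{-B},1,e^{-B})$. Let $\mathcal D_\pm$ be supported on $\{-1,1\}$ with mean $\pm\epsilon$, where $\epsilon=1/(4\sqrt m)$. Then

$$
\mathcal L_{\mathcal D_\pm}(\mathsf p_w)=B\mp\epsilon w+\log(1+2e^{-B}\cosh w).
$$

This is at least $B$ when $\pm w\le0$. At $w=\pm B/2$, it is at most $B-\epsilon B/2+2e^{-B/2}\le B-\epsilon B/4$.

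Since $D(\mathcal D_+\|\mathcal D_-)\le8\epsilon^2/3$, Pinsker's inequality shows that the two laws of $S$ are within total variation distance $1/\sqrt{12}<1/3$. Under one of them, $w(S)$ fails to have the correct sign with probability at least $1/3$. Its excess loss is then at least $\epsilon B/4=B/(16\sqrt m)$. ∎
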